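\documentclass[11pt]{article}
\usepackage[letterpaper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\alph{enumi})}
\renewcommand{\Re}{\operatorname{Re}}
\def\eps{\varepsilon}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\R{\mathbb R}

\begin{document}

\title{An integral test for defending a currency peg at finite cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neuman, Schied, Weng, and Xue (2020) showed that a central bank with immediate and permanent price impact can maintain a currency band at finite expected cost. We determine how far this extends when the impact of a trade unfolds according to a kernel $G$. Assume that the Laplace transform $\widehat G$ has no zeros in the right half-plane and that $|\widehat G(z)|\ge\exp(-C|z|^a)$ for $\Re z\ge1$ and some $a<1$. Then every band can be maintained almost surely, but the minimal expected cost is finite if and only if $\log^+|1/\widehat G(1+i\omega)|$ belongs to the Lorentz space $L^{2,1}([1,\infty),\omega^{-2}d\omega)$. The answer does not depend on the width of the band or on the volatility. For a one-sided peg and an arbitrary nonnegative kernel of subexponential growth, the exact criterion is a logarithmic integral of Krein type. We construct a nondecreasing kernel for which a floor can be defended at finite cost but no band can. For permanent impact arriving after a $p$-stable lag, the threshold is the diffusive case $p=1/2$. Below it, the logarithm of the value function is of order $d^{-2p/(1-2p)}$ at distance $d$ from the boundary of the band.
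\end{abstract}

\noindent\textbf{Key words.} Currency target zone, central bank intervention, propagator model, lagged price impact, state constraint, integral test

\noindent\textbf{MSC subject classifications.} 93E20, 60H20, 30H10, 91G80

\section{Introduction}

A central bank that announces a target zone promises that an exchange rate will never leave a given interval. The promise covers every scenario, so its expected cost may be dominated by rare episodes in which the rate moves very fast. Neuman, Schied, Weng, and Xue \cite{NSWX} computed this cost for a bank that steers the rate by trading and is charged for inventory and slippage. They proved that the value function is finite in every band and grows only logarithmically near the barriers. In their model, a trade exerts its whole impact at the moment of execution.

This note finds the limit of their finiteness result when impact needs time to develop, for instance because an order has to pass through a chain of dealers. We let a unit trade shift the exchange rate by $G(t)$ after time $t$, as in the propagator models of \cite{Bouchaud,Gatheral}. A constant $G$ gives the model of \cite{NSWX}. If $G$ vanishes on an initial interval, the bank is plainly helpless. The question is what happens between these extremes, when impact starts at once but slowly, and the bank may compensate by trading arbitrarily fast.

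Our main result, Theorem \ref{thm:band}, gives a necessary and sufficient condition for finite cost. It applies to kernels whose Laplace transform has no zeros in the right half-plane and decays no faster than $\exp(-C|z|^a)$ for some $a<1$. Neither positivity nor monotonicity of the kernel is required. The condition involves the kernel alone: if it fails, a wider band or heavier discounting does not help. Theorem \ref{thm:floor} gives the corresponding criterion for a one-sided peg and all nonnegative kernels of subexponential growth. For permanent impact that arrives after a lag, we obtain the following consequences.
\begin{enumerate}
\item If the lag is a sum of independent exponential stages with means $\ell_1,\ell_2,\dots$, then a band can be defended at finite cost if and only if $\sum_j\sqrt{\ell_j}<\infty$.
\item If the lag is distributed as a Brownian first passage time, on however short a time scale, then every band can be maintained, but only at infinite expected cost.
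\item There is a lag distribution for which every floor can be defended at finite cost, while no band can.
\end{enumerate}
The lower bounds hold for all adapted strategies. To prove them, we change the measure so that the rate is pushed toward a barrier in successive waves, each too brief to be answered at a cost justified by its probability. For the matching strategy in a band, the bank moves through a hierarchy of increasingly expensive linear trading rules and passes to the next rule only when the current one has used up its share of the band or of time.

Several lines of earlier work are related. The analysis in \cite{NSWX} rests on the theory of state-constrained diffusions of Lasry and Lions \cite{LL}, where the control enters the drift directly. The same is true of the adaptive pursuit of a Wiener process studied by Lifshits and Setterqvist \cite{LS} for a band and by Lifshits and Nikitin \cite{LN} for one barrier. Kabluchko and Lifshits \cite{KL} treat adaptive approximation with more general energies by means of outer functions, but measure the error in mean square. Barrier function methods \cite{Clark,Wang} address safety constraints for stochastic systems of finite relative degree, and Bayraktar and Egami \cite{BE} study exchange rate interventions with a fixed delay and no hard band. For deterministic targets, tracking through the heat equation is analyzed in \cite{BZ,DL}. We are not aware of an earlier characterization of the kernels through which a Brownian motion can be confined at finite expected cost. Our proofs borrow two classical ideas. The use of right half-plane zeros and Poisson integrals to quantify the limits of tracking comes from linear feedback theory \cite{FL,SBG}, and the division of the band among doubly exponential cost levels is a form of Gaussian chaining \cite{Talagrand}.

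\section{Model setup and main results}

Let $D=(\beta_-,\beta_+)$ be a bounded interval, and let $d(x)$ denote the distance from $x\in D$ to $\partial D$. Let $B$ be a Brownian motion with respect to a filtration satisfying the usual conditions. We fix constants $\sigma,\eta,\lambda>0$ and a bounded Lipschitz function $b:\R\to\R$. By a \emph{kernel} we mean a measurable function $G:(0,\infty)\to\R$ that is not a.e.~zero and has subexponential growth, in the sense that $\int_0^\infty e^{-\eps t}G(t)^2\,dt<\infty$ for all $\eps>0$. We write $(f*g)(t)=\int_0^tf(t-s)g(s)\,ds$ and $\widehat f(z)=\int_0^\infty e^{-zt}f(t)\,dt$.

A \emph{strategy} is a progressively measurable trading rate $u$ whose paths are a.s.~locally square-integrable. The resulting exchange rate is the unique continuous solution of
\begin{equation}\label{state}
X(t)=x+\sigma B(t)+\int_0^tb(X(s))\,ds+(G*u)(t),\qquad t\ge0.
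\end{equation}
Let $\mathcal U(x)$ be the set of strategies for which a.s.~$X(t)\in D$ for all $t\ge0$. As in \cite{NSWX}, the cost and the value function are
$$
J(u)=\E\Big[\int_0^\infty\big(u(t)+\eta u(t)^2\big)e^{-\lambda t}\,dt\Big],\qquad V(x)=\inf_{u\in\mathcal U(x)}J(u),
$$
where $\inf\emptyset=\infty$. With $\|u\|^2:=\E[\int_0^\infty e^{-\lambda t}u(t)^2\,dt]$, we have
\begin{equation}\label{Jnorm}
\frac\eta2\|u\|^2-\frac1{2\eta\lambda}\le J(u)\le\frac{3\eta}2\|u\|^2+\frac1{2\eta\lambda}.
\end{equation}
For $G\equiv\gamma>0$ and $b\in C^2$, it is shown in \cite[Theorem 2.2]{NSWX} that $V$ is finite and that $V(x)\sim2\sigma^2\eta\gamma^{-2}\log(1/d(x))$ as $d(x)\downarrow0$.

For the two-sided problem we make the following assumption:
\begin{equation}\label{A}\tag{A}
\begin{gathered}
\widehat G(z)\ne0\text{ for }\Re z>0,\text{ and there are $a\in(0,1)$ and $C>0$}\\
\text{such that }|\widehat G(z)|\ge\exp(-C|z|^a)\text{ for }\Re z\ge1.
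\end{gathered}
\end{equation}

\begin{remark}
The growth condition excludes a fixed delay, which corresponds to $a=1$. The absence of zeros is necessary if $V$ is to be finite for all $\lambda>0$. Indeed, suppose that $\widehat G(z)=0$ with $\Re z>\lambda/2$, and that $u\in\mathcal U(x)$ has $\|u\|<\infty$. Then $\widehat u(z)$ converges absolutely a.s., and \eqref{state} gives
$$\sigma\int_0^\infty e^{-zt}\,dB(t)=z\widehat X(z)-x-\widehat{b(X)}(z).$$
The left-hand side is a nonconstant Gaussian variable and the right-hand side is bounded, which is impossible.
\end{remark}

We measure the attenuation of trades at frequency $\omega\in\R$ by the even, continuous function
$$H(\omega)=\log^+\frac1{|\widehat G(1+i\omega)|},$$
and we put
$$
\Pi(\alpha)=\int_1^\infty\mathbf 1_{\{H(\omega)>\alpha\}}\frac{d\omega}{\omega^2},\qquad I(A)=\int_A^\infty\sqrt{\Pi(\alpha)}\,d\alpha.
$$
Up to normalization, $I(0)$ is the norm of $H$ in the Lorentz space $L^{2,1}([1,\infty),\omega^{-2}d\omega)$. Since $\Pi\le1$, the numbers $I(A)$ are either all finite or all infinite.

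\begin{theorem}\label{thm:band}
Suppose that the kernel $G$ satisfies \eqref{A}. Then:
\begin{enumerate}
\item The set $\mathcal U(x)$ is nonempty for every $x\in D$.
\item If $I(0)<\infty$, then $V(x)<\infty$ for all $x\in D$. If $I(0)=\infty$, then $V(x)=\infty$ for all $x\in D$.
\item If $I(0)<\infty$ and $0<\kappa<(1-a)/(2a)$, then there is $C\ge1$ such that, for all $x\in D$ and $A\ge C$,
\begin{align}
d(x)\ge C\,I(A)+A^{-\kappa}\quad&\Longrightarrow\quad V(x)\le e^{CA},\label{Vupper}\\
d(x)\le C^{-1}I(CA)-A^{-\kappa}\quad&\Longrightarrow\quad V(x)\ge e^{A}.\label{Vlower}
\end{align}
\end{enumerate}
\end{theorem}

Part (c) is intended for kernels that are flat at the origin; for constant $G$ it is much weaker than the asymptotics of \cite{NSWX}. We do not address the existence of a minimizer.

The test simplifies when the attenuation is monotone. If $\overline H\ge H$ is nondecreasing on $[1,\infty)$, then
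\begin{equation}\label{monotone}
I(0)\le\frac12\int_1^\infty\frac{\overline H(\omega)}{\omega^{3/2}}\,d\omega,
\end{equation}
with equality for $\overline H=H$. This holds because $\{\overline H>\alpha\}$ is empty or a half-line, and $(\int_y^\infty\omega^{-2}d\omega)^{1/2}=\frac12\int_y^\infty\omega^{-3/2}d\omega$.

Theorem \ref{thm:band} rests on two propositions. The first bounds from below the room that a strategy with a given budget needs.

\begin{proposition}\label{prop:lower}
Assume \eqref{A} and let $0<\kappa<(1-a)/(2a)$. There are constants $C$ and $n_*$ such that, whenever $x\in D$, $u\in\mathcal U(x)$, and $\|u\|\le\exp(2^{n_0})$ for an integer $n_0\ge n_*$, we have
$$d(x)\ge C^{-1}I(C2^{n_0})-C2^{-\kappa n_0}.$$
\end{proposition}

The second provides a trading schedule $k$ that offsets a unit shock up to a small residual $r$. It involves
$$\Theta(A)=\int_1^\infty H(\omega)\mathbf 1_{\{H(\omega)>A\}}\frac{d\omega}{\omega^2},$$
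which under \eqref{A} is finite and tends to zero as $A\uparrow\infty$.

\begin{proposition}\label{prop:inverse}
Assume \eqref{A}. There are $C_1,A_*\ge1$ with the following property. For $A\ge A_*$ and $\delta:=\Theta(A)+e^{-A}$, there is a real function $k\in W^{1,2}_{\rm loc}[0,\infty)$ with $k(0)=0$ such that $r:=1-G*k$ belongs to $W^{1,2}(0,\infty)$ and
$$\|k\|\le e^{C_1A},\qquad\int_0^\infty r(t)^2\,dt\le C_1\delta,\qquad\int_0^\infty r'(t)^2\,dt\le\frac1\delta.$$
\end{proposition}

Informally, a budget $e^A$ buys a reaction time of order $\Theta(A)$. With probability about $e^{-A}$, the exchange rate moves during this time by an amount of order $\sqrt{A\Theta(A)}$. The band must accommodate the sum of these moves over $A=2^n$, and that sum converges precisely when $I(0)<\infty$.

If only a floor is defended, overshooting is harmless, and we can dispense with \eqref{A}.

\begin{theorem}\label{thm:floor}
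Let $G$ be any nonnegative kernel, let $x>\beta_-$, and consider the condition
\begin{equation}\label{K}\tag{K}
\int_1^\infty\log^+\Big(\frac1{\widehat G(\xi)}\Big)\frac{d\xi}{\xi^{3/2}}<\infty.
\end{equation}
\begin{enumerate}
\item If \eqref{K} holds, there is a strategy with $J(u)<\infty$ such that a.s.~$X(t)>\beta_-$ for all $t\ge0$.
\item If \eqref{K} fails and $T>0$, then every strategy for which a.s.~$X\ge\beta_-$ on $[0,T]$ satisfies $\E[\int_0^Tu(t)^2\,dt]=\infty$.
\end{enumerate}
\end{theorem}

Condition \eqref{K} has the form of Krein's condition in the Stieltjes moment problem. By symmetry, the theorem also applies to a ceiling.

\section{Examples}

Decaying impact always passes the test. If $G\ge0$ is a nonincreasing kernel, then $z\widehat G(z)=G(\infty)+\int_{(0,\infty)}(1-e^{-zt})(-dG(t))$. With $\xi=\Re z>0$, it follows that $\Re(z\widehat G(z))\ge\xi\widehat G(\xi)>0$ and that $\xi\widehat G(\xi)$ is nondecreasing. Hence \eqref{A} holds, $H(\omega)=O(\log\omega)$, and $V$ is finite by \eqref{monotone}.

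Now suppose that impact is permanent, as in \cite{NSWX}, but is spread over time according to the law of a random variable $\zeta\ge0$:
\begin{equation}\label{lag}
G(t)=\gamma\,\P(\zeta\le t),\qquad\widehat G(z)=\frac\gamma z\,\E[e^{-z\zeta}],\qquad\gamma>0.
\end{equation}

\begin{corollary}\label{cor:ID}
Let $\zeta$ in \eqref{lag} be infinitely divisible, so that $\E[e^{-z\zeta}]=e^{-\psi(z)}$ with $\psi(z)=\ell_0z+\int_0^\infty(1-e^{-zt})\,\Lambda(dt)$. If
$$\ell_0=0\qquad\text{and}\qquad\int_0^1\sqrt t\,\Lambda(dt)<\infty,$$
then $V$ is finite on $D$. Otherwise $V\equiv\infty$.
\end{corollary}

For a sum of independent exponential stages with summable means $\ell_1,\ell_2,\dots$, we have $\Lambda(dt)=\sum_{j\ge1}e^{-t/\ell_j}\,dt/t$, and the condition becomes $\sum_{j\ge1}\sqrt{\ell_j}<\infty$.

For a stable lag, $\psi(z)=(\ell z)^p$ with $\ell>0$ and $0<p<1$. Then \eqref{A} holds with $a=p$, so every band can be maintained, and $V$ is finite if and only if $p<1/2$. The borderline case $p=1/2$ is that of a Brownian first passage time. For $p<1/2$ we have $H(\omega)\asymp\omega^p$ at infinity, and hence $I(A)\asymp A^{-(1-2p)/(2p)}$. Choosing $\kappa$ strictly between $(1-2p)/(2p)$ and $(1-p)/(2p)$ in Theorem \ref{thm:band}(c) gives
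$$\log V(x)\asymp d(x)^{-2p/(1-2p)}\qquad\text{as }d(x)\downarrow0.$$

For infinitely divisible lags, the tests for a floor and for a band agree, as the proof of the corollary shows. In general they do not, because a lag can suppress narrow ranges of frequencies that are barely visible on the real axis.

\begin{proposition}\label{prop:example}
There is a kernel of the form \eqref{lag} that satisfies \eqref{A} and \eqref{K} but has $I(0)=\infty$. For this kernel, every floor and every ceiling can be defended separately at finite cost, while $V\equiv\infty$ for every band.
\end{proposition}

\section{Proofs}

Constants $c,C>0$ may change from line to line. They may depend on the model parameters and on $\kappa$, but not on $x$, $u$, $A$, $n$, or $n_0$. Besides Harnack's inequality, we use three standard facts about a function $F$ that is analytic in $\Re z>\mu$; see \cite{Koosis,Rudin}. In the first two, $F$ is continuous up to the boundary.
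\begin{itemize}
\item If $F$ is bounded, then $\log|F|$ is at most the Poisson integral of its boundary values.
\item (Phragm\'en--Lindel\"of) If $|F(z)|\le C\exp(C|z|^a)$ with $a<1$, and $|F|\le M$ on the boundary, then $|F|\le M$ throughout.
\item (Paley--Wiener) If $\sup_{\xi>\mu}\int_\R|F(\xi+iy)|^2dy\le2\pi M$, then $F=\widehat f$ for some $f$ with $\int_0^\infty e^{-2\mu t}|f(t)|^2dt\le M$.
\end{itemize}

We begin with three observations. First, assume \eqref{A} and put $H_\xi(\omega)=\log^+|1/\widehat G(\xi+i\omega)|$. For each $\mu>0$ there is $K(\mu)\ge1$ such that
\begin{equation}\label{harnack}
1+H_\xi(\omega)\le K(\mu)\big(1+H_{\xi'}(\omega')\big)\quad\text{for }\xi,\xi'\in[\mu\wedge1,\mu\vee1],\ |\omega-\omega'|\le1.
\end{equation}
Indeed, let $M\ge1$ bound $|\widehat G|$ in $\Re z>(\mu\wedge1)/2$. There the function $\log(eM/|\widehat G|)$ is harmonic and lies between $1+H_\xi(\omega)$ and $(1+\log M)(1+H_\xi(\omega))$. Harnack's inequality, whose constant is invariant under vertical translations, gives \eqref{harnack}.

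Second, summing a geometric series under the integral yields
\begin{equation}\label{dyadic}
\frac12\sum_{j\ge0}2^jA\,\Pi(2^jA)\le\Theta(A)\le2\sum_{j\ge0}2^jA\,\Pi(2^jA),\qquad A>0.
\end{equation}

Third, let $G$ be any kernel, and let $\theta$ be a deterministic step function with compact support. Let $\E^\theta$ denote expectation under the Girsanov measure that gives $B$ the drift $\theta$. For a strategy $u$, put $\rho(t)=\E[u(t)^2]^{1/2}$ and, where $\rho(t)<\infty$, put $u^\theta(t)=\E^\theta[u(t)]$. Since $u$ is adapted, $u^\theta(t)$ depends only on the restriction of $\theta$ to $[0,t]$. The density at time $t$ has second moment $\exp(\int_0^t\theta^2ds)$, so
\begin{equation}\label{CS}
|u^\theta(t)|\le\exp\Big(\frac12\int_0^t\theta(s)^2\,ds\Big)\rho(t).
\end{equation}
If $\rho\in L^2(0,t)$, then taking $\E^\theta$ in \eqref{state} and using Fubini's theorem gives
\begin{equation}\label{mean}
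\Big|\E^\theta[X(t)]-x-\sigma\int_0^t\theta(s)\,ds-(G*u^\theta)(t)\Big|\le\|b\|_\infty t.
\end{equation}

The next lemma says that a response of moderate size and limited cost behaves like a delayed one over a wide range of frequencies.

\begin{lemma}\label{lem:slow}
Assume \eqref{A} and let $K=K(\lambda)$. There is $c_0>0$ such that the following holds for all $A,M\ge1$. If $f=G*v$, where $\int_0^\infty e^{-\lambda t}|v|\,dt\le e^A$ and $\int_0^\infty e^{-\lambda t}|f|\,dt\le M$, then
$$|\widehat f(z)|\le M\exp\Big(-\frac{\Theta(4KA)}{16\pi K}\Re z\Big)\qquad\text{for }\Re z\ge2\lambda,\ |z|\le c_0A^{1/a}.$$
\end{lemma}

\begin{proof}
In $\Re z\ge\lambda$ we have both $|\widehat f|\le M$ and $|\widehat f|\le e^A|\widehat G|$. Let $\omega\ge1$ satisfy $H(\omega)>4KA$. By \eqref{harnack},
$$H_\lambda(\omega)-A\ge\frac{H(\omega)}K-2A\ge\frac{H(\omega)}{2K},$$
and so $\log|\widehat f(\lambda+i\omega)/M|\le-H(\omega)/(2K)$. By \eqref{A}, every such $\omega$ is at least $c_0A^{1/a}$ for a suitable $c_0$. For $z$ as in the statement we thus have $|z-\lambda-i\omega|\le2\omega$, and the Poisson kernel satisfies
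$$\frac1\pi\frac{\Re z-\lambda}{|z-\lambda-i\omega|^2}\ge\frac{\Re z}{8\pi\omega^2}.$$
Now bound $\log|\widehat f(z)/M|$ by its Poisson integral and discard the nonpositive contribution of all other $\omega$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
By reflection we may assume that $d(x)=\beta_+-x$. With $K=K(\lambda)$, put
$$\alpha_n=16K2^n,\qquad\ell_n=\frac{2^n\Pi(\alpha_n)}{4\pi}.$$
By \eqref{dyadic},
\begin{equation}\label{tail}
\sum_{k\ge n}\ell_k\le\frac{\Theta(\alpha_n)}{32\pi K}.
\end{equation}
We take $n_*\ge1$ so large that this is at most $1$ for $n\ge n_*$, and we will enlarge $n_*$ finitely many times. Call $n\ge n_0$ \emph{active} if $\ell_n\ge2^{-(1+2\kappa)n}$, and let $S$ be a finite set of active indices.

\emph{Step 1: the waves.} On an auxiliary probability space with expectation $\mathbf E$, let $U_n$, $n\in S$, be independent with a fixed density in $C^\infty(\R)$ that is supported in $[1/2,1]$. For $n\in S$ define
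$$
t_n=\sum_{k\in S,\,k<n}\ell_kU_k,\qquad T=\sum_{k\in S}\ell_kU_k,\qquad\theta_n=\sum_{k\in S,\,k\le n}\sqrt{\frac{2^k}{\ell_k}}\,\mathbf 1_{[t_k,\,t_k+\ell_k/2)}.
$$
The intervals are disjoint and lie in $[0,T]\subset[0,1]$. Hence $\int\theta_n^2\le2^n$ and $\int\theta_n\le2^{n/2}$. For each value of $(U_k)$, let $w_n=u^{\theta_n}$ if $n=\min S$. Otherwise let $w_n=u^{\theta_n}-u^{\theta_{n'}}$, where $n'$ is the predecessor of $n$ in $S$. In both cases $w_n=0$ a.e.~on $[0,t_n]$. Therefore $v_n:=w_n(t_n+\cdot)$ satisfies
$$f_n:=G*v_n=(G*w_n)(t_n+\cdot),$$
and $f_n$ depends only on the $U_k$ with $k<n$. Applying \eqref{mean} with $\theta=\theta_{\max S}$ and $t=T$, we get
\begin{equation}\label{telescope}
d(x)\ge\frac\sigma2\sum_{n\in S}\sqrt{2^n\ell_n}-\|b\|_\infty\sum_{n\in S}\ell_n+\sum_{n\in S}f_n(T-t_n).
\end{equation}

\emph{Step 2: the response to each wave.} We claim that
\begin{equation}\label{late}
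\big|\mathbf E[f_n(T-t_n)]\big|\le C2^{-\kappa n},\qquad n\in S,
\end{equation}
with $C$ independent of $S$. For large $n_*$, \eqref{CS} and the Cauchy--Schwarz inequality give
$$\int_0^\infty e^{-\lambda t}|v_n|\,dt\le2e^\lambda\lambda^{-1/2}\exp(2^{n-1})\|u\|\le\exp(2^{n+2}).$$
Since $X$ stays in $D$, \eqref{mean} also gives $|f_n(t)|\le2\big(\beta_+-\beta_-+\sigma2^{n/2}+\|b\|_\infty(1+t)\big)$. This is where the second barrier is used. It follows that $\int_0^\infty e^{-\lambda t}|f_n|\,dt\le e^n$ for large $n_*$. Put $\Delta_n=\sum_{k\in S,\,k\ge n}\ell_k$ and $R_n=c_02^{n/a}$. Lemma \ref{lem:slow} with $A=2^{n+2}$, together with \eqref{tail}, yields
\begin{equation}\label{fhat}
|\widehat f_n(z)|\le e^ne^{-2\Delta_n\Re z}\qquad\text{for }\Re z\ge2\lambda,\ |z|\le R_n.
\end{equation}

The variable $T-t_n=\sum_{k\in S,\,k\ge n}\ell_kU_k$ is independent of $f_n$ and has a smooth density supported in $(0,\Delta_n]$. Let $\Psi(z)=\mathbf E[e^{z(T-t_n)}]$. Integrating by parts $j$ times in the factor belonging to $U_n$ shows that
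$$|\Psi(\xi+iy)|\le e^{\xi\Delta_n}\min\big\{1,\,C_j(\ell_n|y|)^{-j}\big\},\qquad\xi\ge0.$$
By Fourier inversion, for $\xi\ge2\lambda$,
$$\mathbf E\big[f_n(T-t_n)\,\big|\,U_k,\ k<n\big]=\frac1{2\pi}\int_\R\widehat f_n(\xi+iy)\Psi(\xi+iy)\,dy.$$
Take $L=2\lambda+1+1/a+\kappa$ and $\xi=Ln/\Delta_n$. Since $n$ is active and $1+2\kappa<1/a$, we have $2\lambda\le\xi\le Ln2^{(1+2\kappa)n}\le R_n/2$ for large $n_*$. We use \eqref{fhat} for $|y|\le R_n/2$ and $|\widehat f_n|\le e^n$ for all other $y$. For $j\ge2$, the last display is then bounded in absolute value by
$$R_ne^{(1-L)n}+C_j'R_ne^{(1+L)n}(\ell_nR_n)^{-j}.$$
The first term is at most $c_02^{-\kappa n}$. Since $\ell_nR_n\ge c_02^{(1/a-1-2\kappa)n}$, the second is at most $C2^{-\kappa n}$ once $j$ is fixed large enough. This proves \eqref{late}.

\emph{Step 3: conclusion.} As $\ell_n\le2^{-n/2}\sqrt{2^n\ell_n}$, the drift term in \eqref{telescope} is at most half of the first term when $n_*$ is large. Taking $\mathbf E$ gives
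$$d(x)\ge\frac\sigma4\sum_{n\in S}\sqrt{2^n\ell_n}-C2^{-\kappa n_0},$$
which is trivially true also for empty $S$. Let $S$ increase to the set of all active indices. The remaining indices satisfy $\sqrt{2^n\ell_n}\le2^{-\kappa n}$, so after enlarging $C$ we may sum over all $n\ge n_0$. Finally, $\Pi$ is nonincreasing, and so $\sum_{n\ge n_0}2^n\sqrt{\Pi(\alpha_n)}\ge I(\alpha_{n_0})/(16K)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:inverse}]
Let $\mu=\lambda/2$, $K=K(\mu)$, $K_1=K(1+\mu^2)/(2\mu)$, and $A_*=1+\max_{[-1,1]}H$. For $A\ge A_*$ put $\nu=K_1H\mathbf 1_{\{H>A\}}$ and
$$m_0(z)=\exp\Big(-\int_0^\infty\frac{2z}{z^2+\omega^2}\,\nu(\omega)\,d\omega\Big),\qquad m(z)=\frac{m_0(z)}{1+\delta z}.$$
These functions are analytic in $\Re z>0$ and real on $(0,\infty)$. Since $\nu$ is even,
$$-\log|m_0(\xi+iy)|=\int_\R\frac{\xi\,\nu(\omega)}{\xi^2+(y-\omega)^2}\,d\omega\ge0.$$
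For $|\omega-y|\le1$, \eqref{harnack} gives $\nu(\omega)\ge K_1(H(\omega)-A)\ge K_1(H_\mu(y)/K-2A)$. Hence
$$-\log|m_0(\mu+iy)|\ge\frac\mu{1+\mu^2}\int_{y-1}^{y+1}\nu(\omega)\,d\omega\ge H_\mu(y)-2KA.$$
Thus $|m_0/\widehat G|\le e^{2KA}$ on the line $\Re z=\mu$. By \eqref{A} and \eqref{harnack}, $|m_0/\widehat G|\le\exp(C|z|^a)$ in $\Re z\ge\mu$. By Phragm\'en--Lindel\"of, the bound $e^{2KA}$ therefore holds in this whole half-plane.

By Paley--Wiener, $m=\widehat g$ for a real function $g$ with $\int_0^\infty g^2\,dt\le1/(2\delta)$. Likewise $m/\widehat G$ is the Laplace transform of a real function, which we call $k'$, with $\|k'\|<\infty$. Then $G*k'=g$. The function $k(t)=\int_0^tk'(s)\,ds$ satisfies $|\widehat k(z)|\le e^{2KA}/|z|$ for $\Re z>\mu$, and so $\|k\|^2\le e^{4KA}/\lambda$. Moreover, $r=1-G*k$ has $r(0)=1$, $r'=-g$, and $\widehat r(z)=(1-m(z))/z$.

It remains to bound $r$. Since $|m|\le1$, we have $|1-m|^2\le2\Re(1-m)$. For $\xi>0$, Plancherel's theorem and the Poisson formula in $\Re z\ge\xi$ give
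$$\int_0^\infty e^{-2\xi t}r(t)^2\,dt\le\frac1\pi\int_\R\frac{\Re(1-m(\xi+iy))}{\xi^2+y^2}\,dy=\frac{1-m(2\xi)}\xi.$$
As $\nu$ vanishes on $[0,1]$, we have $1-m(2\xi)\le-\log m(2\xi)\le2\xi(\delta+2K_1\Theta(A))$. Letting $\xi\downarrow0$ yields $\int_0^\infty r^2\,dt\le(2+4K_1)\delta$.
\end{proof}

For the construction of strategies we also need a maximal inequality.

\begin{lemma}\label{lem:max}
Let $f\in W^{1,2}(\R)$ with $\|f\|_2\le\eps$, and let $M_t=\int_0^tf(\cdot-s)\,dB(s)$, a continuous martingale with values in $W^{1,2}(\R)$. For every integer $p\ge2$ and every $T>0$,
$$\P\Big(\sup_{t\le T}\|M_t\|_\infty\ge e\sqrt{2p}\,\eps\Big)\le pT\,\frac{\|f'\|_2}\eps\,e^{-p}.$$
\end{lemma}

\begin{proof}
For $y\in\R$, the variable $M_T(y)$ is centered Gaussian. Its variance is at most $\eps^2$ and has $dy$-integral at most $T\eps^2$. Hence $\E[\int|M_T|^{2p-2}dy]\le T(2p\eps^2)^{p-1}$. Also $\E[\|M_T'\|_2^2]=T\|f'\|_2^2$. From $\|M_T\|_\infty^p\le p\int|M_T|^{p-1}|M_T'|\,dy$ and the Cauchy--Schwarz inequality we get
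$$\E[\|M_T\|_\infty^p]\le pT(\sqrt{2p}\,\eps)^{p-1}\|f'\|_2.$$
Now apply Doob's inequality to the submartingale $\|M_t\|_\infty^p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:band}]
We first construct a family of strategies. Fix numbers $A_n\ge A_*$ and integers $p_n\ge2$ for $n\ge n_0$. Let $\delta_n,k_n,r_n$ be given by Proposition \ref{prop:inverse} for $A=A_n$, and suppose that the numbers
$$q_n:=p_n^2\,\delta_n^{-1}e^{-p_n}$$
are summable. Put $f_n(y)=r_n(|y|)$ and $\eps_n=\sqrt{2C_1\delta_n}$, so that $\|f_n\|_2\le\eps_n$ and $\|f_n'\|_2/\eps_n\le1/\delta_n$. Define $\tau_{n_0}=0$ and, recursively,
$$
M^n_t=\int_{\tau_n}^tf_n(\cdot-s)\,dB(s),\qquad\tau_{n+1}=(\tau_n+p_n)\wedge\inf\big\{t\ge\tau_n:\|M^n_t\|_\infty\ge e\sqrt{2p_n}\,\eps_n\big\}.
$$
The supremum norm is translation invariant, so the strong Markov property and Lemma \ref{lem:max} give $\P(\tau_{n+1}<\tau_n+p_n)\le q_n$. Hence $\tau_n\uparrow\infty$ a.s.~by the Borel--Cantelli lemma, and
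\begin{equation}\label{discount}
\E[e^{-\lambda\tau_{n+1}}]\le e^{-\lambda p_n}+q_n.
\end{equation}

Shocks arriving between $\tau_n$ and $\tau_{n+1}$ will be answered with the schedule $k_n$. Writing $N(t)=\sigma B(t)+\int_0^tb(X(s))\,ds$, we define $X$ and $u$ by
\begin{equation}\label{strategy}
X(t)=x+\sum_{n\ge n_0}\int_{t\wedge\tau_n}^{t\wedge\tau_{n+1}}r_n(t-s)\,dN(s),\qquad u(t)=-\sum_{n\ge n_0}\int_{t\wedge\tau_n}^{t\wedge\tau_{n+1}}k_n(t-s)\,dN(s).
\end{equation}
With $N^n=N(\cdot\wedge\tau_{n+1})-N(\cdot\wedge\tau_n)$, integration by parts shows that these integrals have the continuous versions $N^n+r_n'*N^n$ and $k_n'*N^n$, respectively. The times $\tau_n$ depend only on $B$, and the sums are locally finite. The first equation in \eqref{strategy} is therefore, path by path, a Volterra equation with locally bounded kernel and Lipschitz nonlinearity. Picard iteration yields a unique continuous adapted solution $X$, and then $u$ is continuous and adapted as well. Since $G*k_n'=-r_n'$, we have $X=x+N+G*u$, which is \eqref{state}.

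For $t\ge\tau_n$, the Brownian part of the $n$th term of $X(t)$ equals $\sigma M^n_{t\wedge\tau_{n+1}}(t)$. Its absolute value is at most $\sigma e\sqrt{2p_n}\,\eps_n$. The drift part is at most $\|b\|_\infty\sqrt{p_n}\,\|r_n\|_2$ in absolute value. Thus, almost surely,
\begin{equation}\label{range}
\sup_{t\ge0}|X(t)-x|\le C\sum_{n\ge n_0}\sqrt{p_n\delta_n}.
\end{equation}
For the $n$th term of $u$, the It\^o isometry bounds the norm of the Brownian part by $\sigma\lambda^{-1/2}\|k_n\|\,\E[e^{-\lambda\tau_n}]^{1/2}$. Minkowski's inequality bounds that of the drift part by $2\lambda^{-1}\|b\|_\infty\|k_n\|\,\E[e^{-\lambda\tau_n}]^{1/2}$. With \eqref{discount} we obtain
\begin{equation}\label{cost}
\|u\|\le Ce^{C_1A_{n_0}}+C\sum_{n\ge n_0}e^{C_1A_{n+1}}\big(e^{-\lambda p_n}+q_n\big)^{1/2}.
\end{equation}

To prove (a), choose $A_n$ so large that $\delta_n\le2^{-n}$, and let $p_n=\lceil2\log(1/\delta_n)\rceil$ for $n\ge2$. Then $q_n\le p_n^2\delta_n$ and $\sqrt{p_n\delta_n}$ are summable. For large $n_0$ the right-hand side of \eqref{range} is smaller than $d(x)$, and so $u\in\mathcal U(x)$.

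Next suppose that $I(0)<\infty$. Choose $A_n=2^n$ and $p_n=L2^n$ with an integer $L$. Since $\delta_n\ge\exp(-2^n)$, we have $q_n\le L^24^n\exp(-(L-1)2^n)$. We can thus fix $L$ so large that the series in \eqref{cost} is bounded uniformly in $n_0$, and then $\|u\|\le C\exp(C_12^{n_0})$. By \eqref{dyadic},
$$
\sum_{n\ge n_0}\sqrt{2^n\Theta(2^n)}\le\sum_{n\ge n_0}\sum_{j\ge n}\sqrt{2^{n+j+1}\Pi(2^j)}\le C\sum_{j\ge n_0}2^j\sqrt{\Pi(2^j)}\le C\,I(2^{n_0-1}).
$$
Also $\sum_{n\ge n_0}(2^n\exp(-2^n))^{1/2}\le C\exp(-2^{n_0-2})$. Given a large $A$, choose $n_0$ with $A\le2^{n_0-1}<2A$. Then \eqref{range} gives
$$\sup_{t\ge0}|X(t)-x|\le C\,I(A)+Ce^{-A/2}<C\,I(A)+A^{-\kappa},$$
and \eqref{Jnorm} gives $J(u)\le e^{CA}$. This proves \eqref{Vupper}. As $I(A)\to0$, it also shows that $V$ is finite on $D$.

Conversely, suppose that $V(x)<e^A$ for some $x$ and a large $A$. By \eqref{Jnorm} there is $u\in\mathcal U(x)$ with $\|u\|\le e^A$. Apply Proposition \ref{prop:lower} with $A\le2^{n_0}<2A$ and an exponent $\kappa'\in(\kappa,(1-a)/(2a))$. This gives
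$$d(x)\ge C^{-1}I(2CA)-CA^{-\kappa'}.$$
In particular $I(0)<\infty$, which completes (b). Since $CA^{-\kappa'}<A^{-\kappa}$ for large $A$, we also obtain \eqref{Vlower} after enlarging $C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:floor}]
The distribution function $\Gamma(t)=\widehat G(1)^{-1}\int_0^te^{-s}G(s)\,ds$ has Laplace--Stieltjes transform $e^{-\Phi}$, where $\Phi(\xi)=\log(\widehat G(1)/\widehat G(1+\xi))$. The function $\Phi$ is concave and increases continuously and strictly from $0$ to $\infty$. For $n\ge0$ define $\xi_n$ by $\Phi(\xi_n)=2^n$, and put $\ell_n=2^n/\xi_n$. By concavity, $(\ell_n)$ is nonincreasing. For $\xi\ge\xi_0$, the value $\Phi(\xi)$ is comparable to $\sum_n2^n\mathbf 1_{\{\xi\ge\xi_n\}}$. Hence \eqref{K} is equivalent to
$$\sum_n2^n\xi_n^{-1/2}=\sum_n\sqrt{2^n\ell_n}<\infty.$$
From $e^{-\xi t}\Gamma(t)\le e^{-\Phi(\xi)}\le\Gamma(t)+e^{-\xi t}$ we get
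\begin{equation}\label{Gamma}
\Gamma(\ell_n/2)\le\exp(-2^{n-1}),\qquad\Gamma(2\ell_n)\ge\tfrac12\exp(-2^n).
\end{equation}

(a) Put $t_n=2\ell_n$, $\gamma_n=\int_0^{t_n}G(s)\,ds$, and $h_n=\|b\|_\infty t_n+9\sigma\sqrt{2^nt_n}$. Then $t_n\downarrow0$, $\sum_nh_n<\infty$, and $\gamma_n\ge c\exp(-2^n)$. Choose $n_0$ with $\sum_{n\ge n_0}h_n<x-\beta_-$. Let $W(t)=\|b\|_\infty t-\sigma B(t)$ for $t\ge0$ and $W(t)=0$ for $t<0$. Let $o_n(t)$ be the supremum of $|W(s)-W(s')|$ over $s,s'\le t$ with $|s-s'|\le t_n$, and define
$$u(t)=\frac1{\gamma_{n_0}}\max_{s\le t}W(s)+\sum_{n\ge n_0}\frac{(o_n(t)-h_n)^+}{\gamma_{n+1}}.$$
Each summand $w$ is nondecreasing and vanishes on $(-\infty,0]$, so $(G*w)(t)\ge\gamma_jw(t-t_j)$ for every $j$. Consequently,
$$(G*u)(t)\ge W(t-t_{n_0})+\sum_{n\ge n_0}\big(W(t-t_{n+1})-W(t-t_n)-h_n\big)=W(t)-\sum_{n\ge n_0}h_n.$$
It follows that $X(t)\ge x-W(t)+(G*u)(t)>\beta_-$, provided that $u$ is a strategy. It remains to check that $\|u\|<\infty$. Any two points of $[0,t]$ at distance at most $t_n$ lie in one of at most $1+t/t_n$ intervals $[jt_n,(j+2)t_n]$. The Gaussian maximal inequality thus gives, for $y\ge0$,
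$$\P\big(o_n(t)>h_n+\sigma y\big)\le2\Big(1+\frac t{t_n}\Big)\exp\Big(-5\cdot2^n-\frac{y^2}{16t_n}\Big).$$
Hence $\E[((o_n(t)-h_n)^+)^2]\le32\sigma^2(t_n+t)\exp(-5\cdot2^n)$. The $n$th term of the series defining $u$ therefore has norm at most $C\exp(-2^{n-1})$. The running maximum of $W$ also has finite norm, so $\|u\|<\infty$.

(b) Suppose that $X\ge\beta_-$ on $[0,T]$ and that $\rho\in L^2(0,T)$. Now put $t_n=(\ell_n\wedge T)/2$. This sequence is nonincreasing, and $\sum_n\sqrt{2^nt_n}=\infty$. By \eqref{Gamma}, the function
$$Y(t)=\sum_{n\ge0}\exp(2^{n-2})\int_0^{t_n}G(s)\rho(t-s)\,ds$$
is integrable over $[T/2,T]$. Fix $t$ in this interval with $Y(t)<\infty$. For an integer $m\ge0$ let
$$\theta=-\frac15\sum_{n=0}^m\sqrt{\frac{2^n}{t_n}}\,\mathbf 1_{[t-t_n,\,t]}.$$
If $s>t_0$, then $\theta$ vanishes on $[0,t-s]$. If $s\le t_0$ and $n\le m$ is the largest index with $t_n\ge s$, then
$$\int_0^{t-s}\theta^2\le\frac1{25}\Big(\sum_{k=0}^n2^{k/2}\Big)^2\le2^{n-1}.$$
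So \eqref{CS} implies $|(G*u^\theta)(t)|\le(G*\rho)(t)+Y(t)$, and \eqref{mean} yields
$$\beta_-\le x-\frac\sigma5\sum_{n=0}^m\sqrt{2^nt_n}+\|b\|_\infty T+(G*\rho)(t)+Y(t).$$
This is impossible for large $m$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ID}]
Since $\int_1^\infty(1-e^{-\xi t})\xi^{-3/2}d\xi\asymp1\wedge\sqrt t$, the stated condition is equivalent to $\int_1^\infty\psi(\xi)\xi^{-3/2}d\xi<\infty$, and hence to \eqref{K}. If it fails, then $V\equiv\infty$ by Theorem \ref{thm:floor}(b). If it holds, then $\psi(\xi)=O(\sqrt\xi)$ at infinity, because $\psi$ is nondecreasing. For $\Re w\ge0$ we have $|1-e^{-w}|\le2\wedge|w|\le4(1-e^{-|w|})$, and so $|\psi(z)|\le4\psi(|z|)$ for $\Re z\ge0$. Thus \eqref{A} holds with $a=1/2$. By the concavity of $\psi$ on $[0,\infty)$, we also get $H(\omega)\le C+\log\omega+8\psi(\omega)$ for $\omega\ge1$. Now \eqref{monotone} and Theorem \ref{thm:band}(b) show that $V$ is finite.
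\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:example}]
We first construct a probability generating function of the form
\begin{equation}\label{pgf}
F(w)=\exp\big(h(w)-c_1(1+w)^{-3/4}\big),\qquad|w|<1,
\end{equation}
where $c_1>0$ and $h$ is analytic in the unit disc, real on $(-1,1)$, and Lipschitz on the closed disc. For $|w|\le1$ and $w\ne-1$,
\begin{equation}\label{sector}
\Re\big((1+w)^{-3/4}\big)\ge\cos(3\pi/8)\,|1+w|^{-3/4}.
\end{equation}
Hence $E(w)=\exp(c_12^{-3/4}-c_1(1+w)^{-3/4})$ extends smoothly to the closed disc. It is analytic at $1$ with $E(1)=1$, so $Q(w)=(E(w)-1)/(1-w)=\sum_{n\ge0}e_nw^n$ is smooth on the closed disc too. Its coefficients are real and satisfy $e_n=O(n^{-4})$. As $c_1\downarrow0$, the function $Q$ tends to zero boundedly a.e.~on the circle, and so $\sup_n|e_n|\to0$. Given $\eps>0$, we can therefore choose first $c_1$ with $\sup_n|e_n|\le\eps/16$, and then $L\ge1$ such that
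$$|e_n|\le\eps(1+n/L)^{-4}\qquad\text{for all }n\ge0.$$
Let $P(w)=\sum_{n\ge0}(1+n/L)^{-3}w^n$, which is $C^1$ on the closed disc. We have $(1-w)P(w)=1-\sum_{n\ge1}\chi_nw^n$, where $\sum_n\chi_n=1$ and $0<\chi_n\le48L^{-1}(1+n/L)^{-4}$. In particular, $P$ has no zeros in the closed disc. The $n$th coefficient of $PE=P+(1-w)PQ$ is
$$(1+n/L)^{-3}+e_n-\sum_{k=1}^n\chi_ke_{n-k}\ge(1+n/L)^{-3}-C\eps(1+n/L)^{-4}.$$
Here $C$ is an absolute constant, as one sees by splitting the sum at $n/2$. For small $\eps$ all coefficients are positive, and $F=PE/P(1)$ has the form \eqref{pgf}. We write $\log F$ for the exponent in \eqref{pgf}.

For $j\ge1$ let $\omega_j=2^{8j}$, $s_j=\omega_j^{1/2}$, and
$$\psi_j(z)=\omega_j^{3/8}\Big(\log F\big(e^{-\pi s_j/\omega_j}\big)-\log F\big(e^{-\pi(z+s_j)/\omega_j}\big)\Big),\qquad\Re z\ge0.$$
Since $\omega_j^{3/8}$ is an integer, $e^{-\psi_j}$ is the Laplace transform of a random variable $\zeta_j\ge0$. Its law arises from that of $F$ by scaling, exponential tilting, and taking a convolution power. In particular, $\Re\psi_j\ge0$. Put $w=e^{-\pi(z+s_j)/\omega_j}$. If $z$ is real or $|z|\le\omega_j/2$, then $w$ lies in the right half of the disc, where $\log F$ is bounded and Lipschitz. For all $z$ we have $|1+w|\ge1-|w|\ge\omega_j^{-1/2}$. Therefore
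$$
|\psi_j(z)|\le\begin{cases}C\omega_j^{-5/8}|z|&\text{if }|z|\le\omega_j/2,\\ C\omega_j^{3/8}&\text{if $z$ is real},\\ C\omega_j^{3/4}&\text{in all cases.}\end{cases}
$$
The first bound gives $\E[\zeta_j]\le C\omega_j^{-5/8}$. Taking the $\zeta_j$ independent, we see that $\zeta=\sum_j\zeta_j$ is finite a.s. The kernel \eqref{lag} then has $\widehat G(z)=\gamma e^{-\psi(z)}/z$, where $\psi=\sum_j\psi_j$. Splitting this sum at $\omega_j=2|z|$ shows that $|\psi(z)|\le C|z|^{3/4}$ for $|z|\ge1$, and that $\psi(\xi)\le C\xi^{3/8}$ for real $\xi\ge1$. So \eqref{A} and \eqref{K} hold.

Finally, let $z=1+i\omega$ with $|\omega-\omega_j|\le s_j$. Then $|1+w|\le3\pi\omega_j^{-1/2}$, and \eqref{pgf} and \eqref{sector} give $\Re\psi(z)\ge\Re\psi_j(z)\ge c\,\omega_j^{3/4}$ for large $j$. Thus $H$ exceeds $\alpha_j:=c\,\omega_j^{3/4}/2$ on an interval of length $2s_j$ centered at $\omega_j$, and so $\Pi(\alpha_j)\ge\omega_j^{-3/2}$. Hence $\alpha_j\sqrt{\Pi(\alpha_j)}$ does not tend to zero, although $\alpha_j\to\infty$. As $\sqrt\Pi$ is nonincreasing, this forces $I(0)=\infty$. The remaining assertions follow from Theorems \ref{thm:band} and \ref{thm:floor}.
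\end{proof}

\end{document}
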